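# A Sharp Noncompactness Threshold Replacing the Endpoint Condition for Split Variational Inclusion and Common Fixed Point Problems in Separable Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ngwepe, Jolaoso, Aphane and Adenekan gave a strong convergence theorem for a split variational inclusion coupled with multivalued $k$-demicontractive mappings $S$ such that $I-S$ is demiclosed at zero. They assume the endpoint condition, that $Sq=\{q\}$ at every fixed point. For consistent problems in a separable Hilbert space, we show that at each solution $q$ this may be replaced by
$$\limsup_{x\to q,\ x\notin Sx}\frac{\alpha(Sx)\,\|x-q\|}{d(x,Sx)^2}<\frac{1-k}{2},$$
where $\alpha$ is the Hausdorff measure of noncompactness. The values may be noncompact and the solution set nonconvex. A self-adaptive branching algorithm, whose cost per iteration grows rapidly, produces finite sets that Mosco converge to the whole solution set. It also produces a sequence converging strongly to a solution, which is the viscosity solution whenever one exists. The threshold is sharp in infinite dimensions. If equality is allowed, no deterministic method based on evaluating the mappings converges to a solution on every instance, even weakly.

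**Keywords:** split variational inclusion; multivalued demicontractive mapping; endpoint condition; measure of noncompactness; Mosco convergence

**MSC:** 47J25; 47H04; 47H08; 65K15

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $m_j:H_j\to2^{H_j}$ $(j=1,2)$ be maximal monotone, and let $B:H_1\to H_2$ be bounded and linear. The split variational inclusion problem (SVIP) [1,2] asks for $x\in H_1$ with
$$0\in m_1(x),\qquad 0\in m_2(Bx).\tag{1}$$
Given mappings $S_1,\dots,S_r$ on $H_1$ with nonempty closed bounded values, we study the set
$$\Gamma=\{x\in H_1:\ x\text{ solves (1) and }x\in S_ix\text{ for }i=1,\dots,r\}.$$
Throughout, $J_j=(I+\beta m_j)^{-1}$ for a fixed $\beta>0$.

Byrne et al. [2] proved weak convergence of $a_{n+1}=J_1(a_n-\tau B^*(I-J_2)Ba_n)$ for $0<\tau<2/\|B\|^2$. Kazmi and Rizvi [3] added a fixed point constraint and obtained strong convergence by the viscosity technique [4]; see also [5,6]. Stepsizes that avoid $\|B\|$, such as that of López et al. [7], were adapted to the SVIP in [8,9].

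Ngwepe et al. [10] extended this line of work to multivalued demicontractive mappings with $I-S_i$ demiclosed at zero. Their scheme is
$$\begin{cases}v_n=a_n+\theta_n(a_n-a_{n-1}),\\ b_n=J_1\big(v_n-\tau_nB^*(I-J_2)Bv_n\big),\\ z_n=\rho_{n,0}b_n+\sum_{i=1}^r\rho_{n,i}\chi_{n,i},\qquad\chi_{n,i}\in S_ib_n,\\ a_{n+1}=\lambda_n\xi g(a_n)+(I-\lambda_nD)z_n,\end{cases}\tag{2}$$
where $g$ is a contraction and $D$ is strongly positive. Under conditions on the parameters, their Theorem 1 asserts strong convergence to the *viscosity solution*, that is, the point satisfying
$$p\in\Gamma,\qquad\langle(D-\xi g)p,\,q-p\rangle\ge0\quad\text{for all }q\in\Gamma.\tag{3}$$
The theorem assumes the *endpoint condition*
$$S_iq=\{q\}\quad\text{for every }q\in\operatorname{Fix}(S_i).\tag{4}$$

Condition (4) is common in the multivalued theory [11,12]. It makes every selection of $S_i$ demicontractive, and it forces $\Gamma$ to be convex. A well-known substitute, due to Shahzad and Zegeye [13], assumes nonexpansiveness of the mapping that sends $x$ to its nearest points in $Sx$. That auxiliary mapping again satisfies (4). The recent split fixed point theorems in [14,15] concern single-valued mappings.

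For unions of finitely many nonexpansive maps, Tam [16] proved local convergence near endpoints, and global results under further assumptions appear in [17,18]. The computational difficulty of fixed point problems is studied in [19] for nonexpansive mappings and in [20] for set-valued contractions. We know of no result that determines when (4) can be dropped for mappings with noncompact values.

We answer this question in terms of the index $\kappa_S(q)$, the upper limit displayed in the abstract. Assume that $\Gamma\ne\emptyset$, that $S_i$ is $k_i$-demicontractive, and that $I-S_i$ is demiclosed at zero.

* Let $H_1$ be separable, and suppose that for each $q\in\Gamma$ and each $i$, either $S_iq=\{q\}$ or $\kappa_{S_i}(q)<(1-k_i)/2$. Then our algorithm approximates all of $\Gamma$ in the sense of Mosco and converges strongly to a point of $\Gamma$. This point solves (3) whenever (3) is solvable (Theorem 1(i)).
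* Under the assumptions of [10] on the data, the algorithm converges strongly to the solution of (3) without separability (Theorem 1(ii)).
* In a separable infinite-dimensional space, no deterministic method based on evaluating the mappings succeeds on all problems with $\kappa_{S_i}(q)\le(1-k_i)/2$ (Theorem 2). Moreover, for nondecreasing $\omega$, a bound $\alpha(S_ix)\le\omega(d(x,S_ix))$ can replace (4) for such methods exactly when $\omega(t)=O(t^2)$ as $t\downarrow0$ (Corollary 1).

Our algorithm differs from (2), which can fail without (4). It applies the elementary steps of (2) to a growing finite set of points, so the gain is in generality and not in speed. Its selection rule is a variant of the regularized gap function [21]. The enumeration in its last step and the switching argument in Theorem 2 follow ideas of Gold [22]. Hiding a solution in directions orthogonal to past queries is the resisting oracle technique of Nemirovsky and Yudin [23].

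## 2. Preliminaries

Let $H$ be a real Hilbert space with closed unit ball $\mathbb B$. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $CB(H)$ for the nonempty closed bounded subsets of $H$, and $\mathcal H$ for the Hausdorff distance.

A mapping $S:H\to CB(H)$ with $\operatorname{Fix}(S)=\{q:q\in Sq\}\neq\emptyset$ is *$k$-demicontractive*, where $0\le k<1$, if
$$\mathcal H(Sx,Sq)^2\le\|x-q\|^2+k\,d(x,Sx)^2\qquad(x\in H,\ q\in\operatorname{Fix}(S)).\tag{5}$$
We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $d(x_n,Sx_n)\to0$ imply $x\in Sx$.

The *Hausdorff measure of noncompactness* of a bounded set $A$ is
$$\alpha(A)=\inf\{\delta>0:\ A\subset Y+\delta\mathbb B\text{ for some finite }Y\subset H\}.$$
For $q\in\operatorname{Fix}(S)$ and $R>0$ we define, with $\sup\emptyset=0$,
$$\kappa_S(q,R)=\sup\left\{\frac{\alpha(Sx)\|x-q\|}{d(x,Sx)^2}:\ \|x-q\|\le R,\ x\notin Sx\right\},\qquad\kappa_S(q)=\lim_{R\downarrow0}\kappa_S(q,R).$$

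Nonempty sets $\Gamma_n$ *Mosco converge* [24] to a nonempty set $\Gamma$ if:

* **(M1)** $d(q,\Gamma_n)\to0$ for every $q\in\Gamma$;
* **(M2)** $x_j\in\Gamma_{n_j}$, $n_j\to\infty$ and $x_j\rightharpoonup x$ imply $x\in\Gamma$.

In that case
$$d(x,\Gamma_n)\to d(x,\Gamma)\qquad(x\in H).\tag{6}$$
Indeed, (M1) bounds the upper limit. For the lower limit, take a weak cluster point of almost nearest points and use (M2).

We use the following standard facts [25]. The operators $J_j$ and $I-J_j$ are firmly nonexpansive, $\operatorname{Fix}(J_j)=m_j^{-1}(0)$, and $I-J_j$ is demiclosed at zero. A Lipschitz, strongly monotone variational inequality on a nonempty closed convex set has a solution.

**Lemma 1.** *Let $S$ be $k$-demicontractive, $q\in\operatorname{Fix}(S)$ and $x\in H$.*

(i) *If $k'\ge0$ and $y\in Sx$ satisfy $\|y-q\|^2\le\|x-q\|^2+k'd(x,Sx)^2$, then*
$$\langle x-y,x-q\rangle\ge\tfrac{1-k'}2\|x-y\|^2.$$
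*If $Sq=\{q\}$, this holds with $k'=k$ for every $y\in Sx$.*

(ii) $d(x,Sx)\le2\|x-q\|/(1-\sqrt k)$.

(iii) *Under the endpoint condition, $\operatorname{Fix}(S)$ is convex.*

**Proof.** For (i), use $2\langle x-y,x-q\rangle=\|x-y\|^2+\|x-q\|^2-\|y-q\|^2$ and $d(x,Sx)\le\|x-y\|$. If $Sq=\{q\}$, then $\|y-q\|\le\mathcal H(Sx,Sq)$, and (5) applies.

Since $d(q,Sx)\le\mathcal H(Sx,Sq)$, we have
$$d(x,Sx)\le\|x-q\|+d(q,Sx)\le2\|x-q\|+\sqrt k\,d(x,Sx),$$
which gives (ii).

For (iii), let $x$ be a convex combination of two fixed points and let $y\in Sx$. The same combination of the two inequalities in (i) gives $0\ge\frac{1-k}2\|x-y\|^2$. Hence $x=y\in Sx$. $\square$

## 3. Main Results

Let $g:H_1\to H_1$ be a contraction with constant $\sigma\in(0,1)$. Let $D$ be bounded and linear with $\langle Dx,x\rangle\ge\eta\|x\|^2$, and let $0<\xi<\eta/\sigma$. Then $F=D-\xi g$ is Lipschitz and strongly monotone with modulus $\mu=\eta-\xi\sigma>0$. In particular, (3) has at most one solution.

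Our assumptions on $S_i:H_1\to CB(H_1)$ are the following.

* **(A1)** $\Gamma\ne\emptyset$, each $S_i$ is $k_i$-demicontractive, and each $I-S_i$ is demiclosed at zero.
* **(A2)** For every $q\in\Gamma$ and every $i$, either $S_iq=\{q\}$ or $\kappa_{S_i}(q)<(1-k_i)/2$.

Define the residual and the self-adaptive stepsize by
$$\operatorname{res}(x)=\max\Big\{\|x-J_1x\|,\ \|(I-J_2)Bx\|,\ \max_id(x,S_ix)\Big\},\qquad\tau(x)=\frac{\|(I-J_2)Bx\|^2}{\|B^*(I-J_2)Bx\|^2},$$
with $\tau(x)=0$ when the denominator vanishes. The zero set of $\operatorname{res}$ is $\Gamma$. By (A1) and the weak continuity of $B$,
$$x_n\rightharpoonup x,\quad\operatorname{res}(x_n)\to0\quad\Longrightarrow\quad x\in\Gamma.\tag{7}$$
In particular, $\Gamma$ is closed.

---

**Algorithm 1** Self-adaptive branching viscosity method.

**Step 0.** Fix a sequence of seeds $\{u_n\}\subset H_1$ and an enumeration of $\mathbb N^2$. Set $X_1=\{u_1\}$ and $n=1$.

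**Step 1 (filtering and selection).** Put
$$\Gamma_n=\Big\{x\in X_n:\ \operatorname{res}(x)\le\max\big\{n^{-1/2},\ \min_{X_n}\operatorname{res}\big\}\Big\},\qquad G_n(x)=\max_{y\in\Gamma_n}\frac{\langle Fx,x-y\rangle}{1+\|x-y\|^2}.$$
Let $a_n$ minimize $G_n$ on the finite set $\Gamma_n$, and put $\Delta_n=G_n(a_n)\ge0$.

**Step 2 (branching).** For $x\in X_n$ and $i$ with $x\notin S_ix$, choose a finite set $Y_{n,i}(x)\subset H_1$ that meets $S_ix$ and satisfies
$$S_ix\subset Y_{n,i}(x)+\Big(\alpha(S_ix)+\frac{d(x,S_ix)^2}{n}\Big)\mathbb B.\tag{8}$$
If $x\in S_ix$, put $Y_{n,i}(x)=\{x\}$. Form $X_{n+1}$ by adding to $X_n$ the seed $u_{n+1}$ and all points
$$J_1x,\qquad x-\tau(x)B^*(I-J_2)Bx,\qquad(1-s)x+s\chi,\qquad s\xi g(x)+(I-sD)x,$$
where $x\in X_n$, $\chi\in\bigcup_iY_{n,i}(x)$ and $s\in\{1,\frac12,\dots,\frac1n\}$.

**Step 3 (stabilization, performed only when the seeds are dense).** Define record times by $n_1=1$ and $n_{l+1}=\min\{m>n_l:\Delta_m\le1/l\}$, as long as these exist. Let $N(n)$ be the last record time not exceeding $n$, and put $z_{n,0}=a_{N(n)}$. Let $R_n$ be the least number of the form $2^j$, $j\in\mathbb Z$, with
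$$R_n\ge\frac1{N(n)}+\max_{N(n)\le m\le n}d(z_{n,0},\Gamma_m).$$
For $\ell=1,\dots,n$, put $z_{n,\ell}=u_j$, where $(j,M)$ is the first pair in the enumeration such that
$$\|u_j-z_{n,\ell-1}\|<2^{2-\ell}R_n,\qquad d(u_j,\Gamma_m)<2^{-\ell}R_n\quad\text{whenever }M\le m\le n.\tag{9}$$
Set $w_n=z_{n,n}$.

Increase $n$ by one and return to Step 1.

---

**Remark 1.** Sets satisfying (8) exist by the definition of $\alpha$. A pair satisfying (9) exists by density, since $M=n+1$ is allowed. If $S_i$ satisfies (4), the proofs do not use (8), and a single point of $S_ix$ suffices. The algorithm needs no estimate of $\|B\|$, $k_i$ or $\kappa_{S_i}$.

### 3.1. Convergence Analysis

Assume (A1) throughout this subsection. Call $R>0$ *admissible* for $q\in\Gamma$ if, for each $i$, either $S_iq=\{q\}$ or $\kappa_{S_i}(q,R)<(1-k_i)/2$. Condition (A2) says that every $q\in\Gamma$ has an admissible radius.

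**Lemma 2.** *Let $R$ be admissible for $q\in\Gamma$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $x\in X_n$ with $\|x-q\|\le R$, some $x'\in X_{n+1}$ satisfies*
$$\|x'-q\|^2\le\|x-q\|^2-c\operatorname{res}(x)^2.\tag{10}$$

**Proof.** If $\operatorname{res}(x)=0$, take $x'=x$. Otherwise we distinguish cases according to the term that attains the maximum in $\operatorname{res}(x)$. There are finitely many terms, so it suffices to find $c$ and $n_0$ for each.

*Case A: $\operatorname{res}(x)=\|x-J_1x\|$.* Firm nonexpansiveness gives (10) with $x'=J_1x$ and $c=1$.

*Case B: $\operatorname{res}(x)=\|v\|$, where $v=(I-J_2)Bx$.* Since $(I-J_2)Bq=0$, we have $\langle B^*v,x-q\rangle\ge\|v\|^2>0$. Hence $B^*v\ne0$ and $\tau(x)\ge\|B\|^{-2}$. For $x'=x-\tau(x)B^*v$, expanding the square gives
$$\|x'-q\|^2\le\|x-q\|^2-\tau(x)\|v\|^2.$$

*Case C: $\operatorname{res}(x)=d(x,S_ix)$.* Write $S=S_i$, $k=k_i$ and $d=d(x,Sx)>0$. We claim that there is $\gamma>0$, independent of $x$ and $n$, such that for $n\ge R/\gamma$ we can find $y\in Sx$ and $\chi\in Y_{n,i}(x)$ with
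$$\langle x-\chi,x-q\rangle\ge\gamma\|x-y\|^2,\qquad\|x-\chi\|\le2\|x-y\|.\tag{11}$$
If $Sq=\{q\}$, take $y=\chi\in Y_{n,i}(x)\cap Sx$ and $\gamma=(1-k)/2$, and apply Lemma 1(i).

Otherwise put $\kappa=\kappa_S(q,R)$ and define $\gamma>0$ by $\kappa+3\gamma=(1-k)/2$. By (5) and $q\in Sq$, there is $y\in Sx$ with
$$\|y-q\|^2\le\|x-q\|^2+(k+2\gamma)d^2.$$
Lemma 1(i) and the Cauchy–Schwarz inequality give
$$\langle x-y,x-q\rangle\ge(\kappa+2\gamma)\|x-y\|^2,\qquad\|x-q\|\ge(\kappa+2\gamma)\|x-y\|.\tag{12}$$
By (8), choose $\chi\in Y_{n,i}(x)$ with $\|\chi-y\|\le\alpha(Sx)+d^2/n$. For $n\ge R/\gamma$,
$$\|\chi-y\|\,\|x-q\|\le(\kappa+\gamma)d^2\le(\kappa+\gamma)\|x-y\|^2.\tag{13}$$
The first inequality in (12), together with (13), gives the first part of (11). The second inequality in (12), together with (13), gives $\|\chi-y\|\le\|x-y\|$, and hence the second part of (11). This proves the claim.

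Now put $s=1/\lceil4/\gamma\rceil$. For $n\ge\max\{R/\gamma,1/s\}$, the point $x'=(1-s)x+s\chi$ lies in $X_{n+1}$, and (11) yields
$$\|x'-q\|^2\le\|x-q\|^2-(2s\gamma-4s^2)\|x-y\|^2\le\|x-q\|^2-s\gamma d^2.\qquad\square$$

**Lemma 3.** *Let $R$ be admissible for $q\in\Gamma$, and let $x\in\bigcup_nX_n$ satisfy $\|x-q\|\le R$. Then, for all large $n$,*
$$d(q,\Gamma_n)\le\|x-q\|,\qquad\max_{\Gamma_n}\operatorname{res}\le n^{-1/2}.$$
*In particular, (M2) holds.*

**Proof.** The sets $X_n$ increase, so $x\in X_N$ for some $N\ge n_0$. Starting from $x_N=x$, Lemma 2 produces points $x_j\in X_j$ $(j\ge N)$ such that $\|x_j-q\|$ is nonincreasing and $\sum_j\operatorname{res}(x_j)^2<\infty$. For large $n$,
$$\min_{n/2\le j\le n}\operatorname{res}(x_j)^2\le\frac2n\sum_{j\ge n/2}\operatorname{res}(x_j)^2\le\frac1n.$$
For such $n$, the cutoff in Step 1 equals $n^{-1/2}$, and some $x_j$ belongs to $\Gamma_n$. This proves both inequalities. Property (M2) then follows from (7). $\square$

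**Lemma 4.** *If $p$ solves (3) and every $R>0$ is admissible for $p$, then $d(p,X_n)\to0$ for any choice of seeds.*

**Proof.** The numbers $\delta_n=d(p,X_n)$ are nonincreasing. Suppose that their limit $\delta$ is positive, and put $R=\delta_1$. There is $\varepsilon>0$ such that
$$\|x-p\|\le R,\quad\operatorname{res}(x)<\varepsilon\quad\Longrightarrow\quad\langle Fp,x-p\rangle\ge-\mu\delta^2/2.\tag{14}$$
Otherwise weak compactness and (7) would give a point of $\Gamma$ violating (3).

Let $L>0$ bound $\|F\|$ on $p+R\mathbb B$. Fix a reciprocal $s$ of a positive integer with $s\le\mu\delta^2/(2L^2)$. For large $n$, take $x\in X_n$ nearest to $p$.

If $\operatorname{res}(x)\ge\varepsilon$, Lemma 2 gives $\delta_{n+1}^2\le\delta_n^2-c\varepsilon^2$. If $\operatorname{res}(x)<\varepsilon$, then (14) and strong monotonicity give $\langle Fx,x-p\rangle\ge\mu\delta^2/2$. Since $x-sFx\in X_{n+1}$,
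$$\delta_{n+1}^2\le\delta_n^2-s\mu\delta^2+s^2L^2\le\delta_n^2-s\mu\delta^2/2.$$
Thus $\delta_n^2$ eventually drops by a fixed positive amount at every step, which is impossible. $\square$

**Lemma 5.** *Suppose that (M2) holds.*

(i) *If $p$ solves (3) and $d(p,\Gamma_n)\to0$, then $\Delta_n\to0$ and $a_n\to p$.*

(ii) *If (M1) holds and $\liminf_n\Delta_n=0$, then (3) has a solution.*

**Proof.** Consider a subsequence along which $\Delta_n\to0$, and points $q_n\in\Gamma_n$ with $q_n\to q$. Strong monotonicity and the definition of $\Delta_n$ give
$$\mu\|a_n-q_n\|^2+\langle Fq_n,a_n-q_n\rangle\le\langle Fa_n,a_n-q_n\rangle\le\Delta_n\big(1+\|a_n-q_n\|^2\big).\tag{15}$$
Since $Fq_n\to Fq$, it follows that $\{a_n\}$ is bounded along this subsequence and that, along it,
$$\liminf\langle Fq,a_n-q\rangle\ge0\quad\Longrightarrow\quad a_n\to q.\tag{16}$$

(i) Choose $q_n\in\Gamma_n$ with $q_n\to p$. Suppose that $G_n(q_n)\ge\varepsilon>0$ along a subsequence. Then there are $y_n\in\Gamma_n$ with
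$$\varepsilon\big(1+\|q_n-y_n\|^2\big)\le\langle Fq_n,q_n-y_n\rangle.$$
This forces $\{y_n\}$ to be bounded. A weak cluster point $y$ lies in $\Gamma$ by (M2) and satisfies $\langle Fp,p-y\rangle\ge\varepsilon$, contrary to (3). Hence $0\le\Delta_n\le G_n(q_n)\to0$.

The sequence $\{a_n\}$ is therefore bounded, and its weak cluster points lie in $\Gamma$. By (3), $\liminf\langle Fp,a_n-p\rangle\ge0$. Now (16) gives $a_n\to p$.

(ii) Pass to a subsequence with $\Delta_n\to0$. By (M1) and (15), $\{a_n\}$ is bounded along it, so by (M2) we may assume $a_n\rightharpoonup p\in\Gamma$. By (M1) we can apply (16) with $q=p$, which gives $a_n\to p$. For any $q\in\Gamma$, choose $q_n\in\Gamma_n$ with $q_n\to q$ and pass to the limit in the second inequality of (15). We obtain $\langle Fp,p-q\rangle\le0$. $\square$

**Theorem 1.** *Assume (A1) and run Algorithm 1.*

(i) *Suppose that (A2) holds, $H_1$ is separable and the seeds are dense. Then $\Gamma_n$ Mosco converges to $\Gamma$, and $\{w_n\}$ converges strongly to a point of $\Gamma$. If (3) has a solution $p$, as it does when $\Gamma$ is convex, then $a_n\to p$ and $w_n\to p$.*

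(ii) *Let $H_1$ and the seeds be arbitrary. Suppose that (3) has a solution $p$ and that each $S_i$ either has compact values or satisfies $S_ip=\{p\}$. Then $a_n\to p$. This applies in particular under the endpoint condition (4).*

*In both cases $\operatorname{res}(a_n)\le n^{-1/2}$ for all large $n$.*

**Proof.** We begin with (ii). Every radius is admissible for $p$, so by Lemma 4 the set $\bigcup_nX_n$ has points arbitrarily close to $p$. Lemma 3 gives $d(p,\Gamma_n)\to0$, property (M2) and the residual bound. Lemma 5(i) then gives $a_n\to p$. Under (4), the set $\Gamma$ is closed and convex by Lemma 1(iii), so $p$ exists.

We turn to (i). Every $q\in\Gamma$ has an admissible radius, and there are seeds arbitrarily close to $q$. Lemma 3 gives (M1), (M2) and the residual bound. Summing the first inequality in (9), we obtain
$$\|w_n-z_{n,\ell}\|\le2^{2-\ell}R_n\qquad(0\le\ell\le n).\tag{17}$$

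*Case A: (3) has a solution $p$.* By Lemma 5(i), $a_n\to p$ and $\Delta_n\to0$. Hence $N(n)\to\infty$. Since $a_m\in\Gamma_m$,
$$R_n\le\frac2{N(n)}+2\sup_{m\ge N(n)}\|a_{N(n)}-a_m\|\to0.$$
Taking $\ell=0$ in (17) gives $w_n\to p$.

*Case B: (3) has no solution.* By Lemma 5(ii), there are only finitely many record times. So $z_{n,0}$ is eventually a constant $z_0$. From then on $R_n$ is nondecreasing, and it is bounded by (6). Being a power of two, it is eventually a constant $R$, and $d(z_0,\Gamma)\le R$.

We show by induction on $\ell$ that $z_{n,\ell}$ is eventually a constant $z_\ell$ with $d(z_\ell,\Gamma)\le2^{-\ell}R$. Assume this for $\ell-1$, and consider only $n$ so large that $z_{n,\ell-1}=z_{\ell-1}$ and $R_n=R$.

There is $q\in\Gamma$ with $\|q-z_{\ell-1}\|<2^{2-\ell}R$. If $u_j$ is close enough to $q$ and $M$ is large enough, then (6) shows that $(j,M)$ satisfies (9) for all these $n$. On the other hand, a pair that fails (9) for one such $n$ fails for every later $n$. The position of the chosen pair in the enumeration is therefore nondecreasing and bounded, so it is eventually constant. Its seed $z_\ell$ satisfies $d(z_\ell,\Gamma_m)<2^{-\ell}R$ for all large $m$, and (6) completes the induction.

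By (17), for each $\ell$ the sequence $\{w_n\}$ eventually stays within $2^{2-\ell}R$ of $z_\ell$. Thus it is Cauchy and $d(w_n,\Gamma)\to0$. Since $\Gamma$ is closed, its limit lies in $\Gamma$. $\square$

### 3.2. Sharpness of the Threshold

A *deterministic method* knows all the data except the mappings $S_i$. At step $n$ it chooses a query point $x_n$, receives the entire sets $S_ix_n$, and outputs a point. Queries and outputs may be arbitrary functions of the answers received so far. Methods with finitely many evaluations per iteration fit this description after outputs are repeated. These include (2) and Algorithm 1, once their choices are fixed by rules depending on the information received.

**Theorem 2.** *Let $H_1=H_2$ be separable and infinite-dimensional, with $r=1$, $m_1=m_2=0$, $B=D=I$ and $g=0$. Let $k\in[0,1)$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\limsup_{t\downarrow0}\omega(t)/t^2=\infty$. For every deterministic method there is $S:H_1\to CB(H_1)$ such that:*

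(a) *$\Gamma=\operatorname{Fix}(S)$ has one or two points, and (3) has a solution;*

(b) *$S$ is $k$-demicontractive and $I-S$ is demiclosed at zero;*

(c) *$\alpha(Sx)\le\omega(d(x,Sx))$ for all $x$, and $\kappa_S(q)\le(1-k)/2$ for all $q\in\Gamma$;*

(d) *the outputs of the method do not converge weakly to a point of $\Gamma$.*

**Proof.** Identify $H_1$ with $\mathbb R\times E$, where $E=\ell_2$, and write $x=(\zeta,e)$. Fix a unit vector $f\in E$ and put $o^0=f$ and $o^1=7f$. Say that $x$ is on *side* $0$ if $\langle e,f\rangle<4$, and on side $1$ otherwise. Let $\epsilon(\zeta)=-1$ for $\zeta\ge0$ and $\epsilon(\zeta)=1$ for $\zeta<0$.

For $m\ge1$, put $t_m=2^{-m}$ and choose $h_m\in(0,t_m^2]$ with $\omega(h_m)\ge h_m^2/t_m$. Define
$$\rho_m=t_m-\sqrt{t_m^2-(1-k)h_m^2}=\frac{(1-k)h_m^2}{t_m+\sqrt{t_m^2-(1-k)h_m^2}}.$$
Then
$$\rho_m\le\frac{h_m^2}{t_m}\le\min\Big\{\omega(h_m),\frac{t_m}2\Big\},\qquad\frac{\rho_mt_m}{h_m^2}\to\frac{1-k}2.\tag{18}$$

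*Construction.* For each side $\iota\in\{0,1\}$ we build a chain $c_1=o^\iota,c_2,\dots$ in $E$, omitting $\iota$ from the notation when the side is clear. To *extend* a chain of length $m$, put
$$c_{m+1}=c_m+(t_m^2-t_{m+1}^2)^{1/2}v.$$
Here $v$ is a unit vector orthogonal to all existing points of both chains and to the $E$-components of all queries made so far. In particular $v\perp f$, and the increments are mutually orthogonal. An infinite chain therefore converges to a point $c_\infty$, and
$$\|c_l-c_m\|\le\|c_\infty-c_m\|=t_m\qquad(l\ge m).$$
For finite $m$ and for $m=\infty$, respectively, define
$$K_m=\{o^0,o^1,c_1,\dots,c_m\}\cup(c_m+\rho_m\mathbb B_E),\qquad K_\infty=\{o^0,o^1,c_\infty\}\cup\{c_l:l\ge1\}.$$
The set $K_\infty$ is compact. Put $t_\infty=h_\infty=\rho_\infty=0$.

Each point $x=(\zeta,e)$ will receive a *level* $m=m(x)\in\mathbb N\cup\{\infty\}$. Its value is then defined, using the chain of its side, by
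$$Sx=\{\epsilon(\zeta)\varphi(x)\}\times K_m,\qquad\varphi(x)=\min\Big\{1,\sqrt{\|e-c_m\|^2+h_m^2}\Big\}.\tag{19}$$

Run the method, with chain $0$ initially *active*. At each step do the following.

1. If the query is new, assign to it the current length of the chain of its side as its level. Answer by (19). A repeated query keeps its earlier answer.
2. Extend the active chain.
3. If the output of this step is on the side of the active chain, make the other chain active.

To each point that is never queried, assign as its level the final length, possibly $\infty$, of the chain of its side. This defines $S:H_1\to CB(H_1)$. Since the method is deterministic, applying it to $S$ reproduces this run. At least one chain is infinite.

We record two facts. By the choice of sign in (19),
$$d(x,Sx)\ge|\zeta|+\varphi(x)\ge h_m.\tag{20}$$
Also, if the chain of the side of $x$ is infinite, then
$$\|e-c_\infty\|^2=\|e-c_m\|^2+t_m^2.\tag{21}$$
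This is trivial for $m=\infty$. For finite $m$, the point $x$ was queried when the chain had length $m$, so all later increments are orthogonal to $e-c_m$.

*Proof of (a).* By (20), every fixed point has the form $q^\iota=(0,c^\iota_\infty)$ with chain $\iota$ infinite. Conversely, such a point lies on side $\iota$ and has level $\infty$ by (21). Hence $Sq^\iota=\{0\}\times K^\iota_\infty$, which contains $q^\iota$.

Here $F=I$. If $\Gamma$ is a singleton, its point solves (3). Otherwise write $c_\infty^\iota=o^\iota+y^\iota$, where $y^\iota\perp f$ and $\|y^\iota\|=1/2$. Then
$$\langle q^0,q^1-q^0\rangle=6+\langle y^0,y^1-y^0\rangle>0,$$
so $q^0$ solves (3).

*Proof of (b).* Let $q=q^\iota\in\Gamma$. Every set $K_m$, of either side, contains $\{o^0,o^1\}$ and lies within distance $1$ of that pair. So if $x$ is not on side $\iota$,
$$\mathcal H(Sx,Sq)^2\le2<9\le\|x-q\|^2.$$

Let $x$ be on side $\iota$. Points of $K_m\setminus K_\infty$ are within $\rho_m\le t_m-\rho_m$ of $c_m\in K_\infty$. Points of $K_\infty\setminus K_m$ are within $t_m$ of $c_m$, and hence within $t_m-\rho_m$ of $c_m+\rho_m\mathbb B_E$. Thus $\mathcal H(K_m,K_\infty)\le t_m-\rho_m$. By the definition of $\rho_m$, (21) and (20),
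$$\begin{aligned}\mathcal H(Sx,Sq)^2&\le\|e-c_m\|^2+h_m^2+(t_m-\rho_m)^2\\&=\|e-c_\infty\|^2+kh_m^2\le\|x-q\|^2+k\,d(x,Sx)^2.\end{aligned}$$

For demiclosedness, let $x_j=(\zeta_j,e_j)\rightharpoonup x$ and $d(x_j,Sx_j)\to0$. Pass to a subsequence lying on one side $\iota$. By (20), we have $\zeta_j\to0$, $h_{m(x_j)}\to0$ and $\|e_j-c_{m(x_j)}\|\to0$. Hence $m(x_j)\to\infty$, chain $\iota$ is infinite, and $x_j\to q^\iota$. So $x\in\Gamma$.

*Proof of (c).* If $m=\infty$, then $Sx$ is compact. If $m$ is finite, (18) and (20) give
$$\alpha(Sx)\le\rho_m\le\omega(h_m)\le\omega(d(x,Sx)).$$

Now let $q=q^\iota\in\Gamma$, let $\|x-q\|\le1$, and suppose that $m=m(x)$ is finite. Then $x$ is on side $\iota$. Put $A=\zeta^2+\|e-c_m\|^2$. By (21), $\|x-q\|^2=A+t_m^2$. Since $h_m\le t_m$, the truncation in (19) has no effect, and (20) gives $d(x,Sx)^2\ge A+h_m^2$. Using $\sqrt{1+A/t_m^2}\le1+A/h_m^2$, we obtain
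$$\frac{\alpha(Sx)\|x-q\|}{d(x,Sx)^2}\le\frac{\rho_m\sqrt{A+t_m^2}}{A+h_m^2}\le\frac{\rho_mt_m}{h_m^2}.$$
Since $t_m\le\|x-q\|$, the level tends to infinity as $x\to q$. By (18), $\kappa_S(q)\le(1-k)/2$.

*Proof of (d).* The functional $(\zeta,e)\mapsto\langle e,f\rangle$ equals $1$ at $q^0$ and $7$ at $q^1$. A sequence converging weakly to $q^\iota$ must therefore eventually stay on side $\iota$.

If the active chain changes infinitely often, the outputs visit both sides infinitely often. Otherwise some chain $\iota$ is active from some step on. Then $\Gamma=\{q^\iota\}$, while all later outputs are on the other side. In both cases (d) holds. $\square$

**Corollary 1.** *Let $H_1$ be separable and infinite-dimensional, and fix $k\in[0,1)$. Consider problems satisfying (A1) with all $k_i=k$. Call a class of such problems solvable if one deterministic method converges strongly to a point of $\Gamma$ on every member.*

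(i) *For $\kappa\ge0$, the class defined by $\kappa_{S_i}(q)\le\kappa$ for all $i$ and all $q\in\Gamma$ is solvable if and only if $\kappa<(1-k)/2$.*

(ii) *For nondecreasing $\omega:[0,\infty)\to[0,\infty)$, the class defined by $\alpha(S_ix)\le\omega(d(x,S_ix))$ for all $i$ and $x$ is solvable if and only if $\omega(t)=O(t^2)$ as $t\downarrow0$.*

**Proof.** Necessity follows from Theorem 2, applied with $\omega(t)=t$ in case (i). Sufficiency in (i) follows from Theorem 1(i). In (ii), Lemma 1(ii) shows that $d(x,S_ix)\to0$ as $x\to q\in\Gamma$. If $\omega(t)=O(t^2)$, the quotient defining $\kappa_{S_i}(q)$ is therefore $O(\|x-q\|)$. Hence $\kappa_{S_i}(q)=0$, and Theorem 1(i) applies. $\square$

**Remark 2.**

(i) Theorem 1(ii) covers all the problems treated in [10, Theorem 1] and gives the same limit. Theorem 1(i) weakens (4) and also recovers the whole solution set.

(ii) Theorem 2 shows that (4) cannot simply be deleted from [10, Theorem 1], whichever deterministic method replaces (2).

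(iii) Sharpness is a statement about classes of problems. We do not claim that every individual mapping above the threshold is hard, and we do not treat randomized methods.

(iv) The bound $\operatorname{res}(a_n)\le n^{-1/2}$ counts iterations, not evaluations, and the index from which it holds depends on the problem.

## 4. Illustrations

The following examples are verified analytically.

**Example 1 (failure of the earlier scheme).** Let $H_1=H_2=\mathbb R$, $m_1=m_2=0$, $B=D=I$ and $g=0$. Put $S_1x=\{-1,5\}$ and $S_2x=\{1,5\}$. Then (A1) and (A2) hold, and $\Gamma=\{5\}$.

Run (2) from $a_0=a_1=0$, with $\rho_{n,1}=\rho_{n,2}$ and with $\chi_{n,i}$ the point of $S_ib_n$ nearest to $b_n$. The selections $-1$ and $1$ cancel, so every iterate is $0$. In contrast, Algorithm 1 converges to $5$ for any seeds, by Theorem 1(ii).

**Example 2 (noncompact values and no endpoints).** Let $H_1$ be separable and infinite-dimensional, and let $K\subset H_1$ be any compact set with at least two points. Put
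$$Sx=K+\rho(x)\mathbb B,\qquad\rho(x)=\tfrac14\min\{1,d(x,K)^2\}.$$
Then $\mathcal H(Sx,Sy)\le\frac12\|x-y\|$ and $d(x,Sx)\ge\frac34d(x,K)$. Hence $\operatorname{Fix}(S)=K$, the mapping $S$ is $0$-demicontractive, and $I-S$ is demiclosed at zero.

No fixed point $q$ satisfies $Sq=\{q\}$, and $Sx$ is noncompact for every $x\notin K$. Nevertheless $\alpha(Sx)\le\frac49d(x,Sx)^2$, so $\kappa_S=0$ on $K$. Theorem 1(i) applies to any consistent combination of such mappings with an SVIP.

**Example 3 (separability is needed).** Let $E$ be an infinite-dimensional Hilbert space and $H_1=\mathbb R\times E$. Take the other data and the sign $\epsilon(\zeta)$ as in Theorem 2. For a unit vector $z\in E$, let $[0,z]$ be the segment from $0$ to $z$, and define
$$S(\zeta,e)=\begin{cases}\{\epsilon(\zeta)/4\}\times\frac12\mathbb B_E,&\|e-z\|\ge3/4,\\ \{\epsilon(\zeta)\|e-z\|\}\times[0,z],&\|e-z\|<3/4.\end{cases}$$
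We have $d(x,Sx)\ge|\zeta|+\min\{1/4,\|e-z\|\}$. So the only fixed point is $q=(0,z)$, and $I-S$ is demiclosed at zero. In the first case $\mathcal H(Sx,Sq)^2\le5/16\le\|x-q\|^2$, and in the second $\mathcal H(Sx,Sq)=\|e-z\|$. Thus $S$ is $0$-demicontractive. Its values near $q$ are compact, so $\kappa_S(q)=0$.

Answer every query of a deterministic method by the first formula. If $E$ is nonseparable, we can then choose $z$ orthogonal to the $E$-components of all queries and outputs. All the answers are correct for this $z$, and every output is at distance at least $1$ from $q$. Hence (A1) and (A2) do not suffice in nonseparable spaces.

If $E$ is separable, the same argument works for any prescribed finite number of steps. So no deterministic method reaches an accuracy below $1$ within a number of evaluations that is uniform over the problems of Theorem 1(i), even when $\Gamma$ is a single unit vector.

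## 5. Conclusions

For consistent problems in separable Hilbert spaces with demicontractive mappings satisfying the demiclosedness assumption, the endpoint condition of [10] can be replaced by $\kappa_{S_i}(q)<(1-k_i)/2$ at the solutions. One then obtains Mosco approximation of the solution set and strong convergence to a solution, which is the viscosity solution whenever that exists. In infinite dimensions, neither the constant nor the quadratic order can be improved for deterministic methods based on evaluating the mappings. We leave open whether randomization changes the threshold, and which additional structure would permit a cheaper search.
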